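# Log-Robust Portfolios with Short Sales in Polynomial Time for a Fixed Number of Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the one-period Log-robust portfolio problem with short sales, in which the manager maximizes worst-case wealth while the logarithmic returns range over a budgeted uncertainty set. Short positions make the worst case a nonconvex problem. Kawas and Thiele, who introduced the model, proposed a reformulation for independent assets and heuristics for correlated ones.

We show that their reformulation gives only a lower bound and that, contrary to their theorem, using part of the short-sales allowance can be strictly optimal. We then solve the problem itself, for independent assets and for assets that share $d$ common factors, with any budget of uncertainty and any polytope of admissible portfolios. The running time is $N^{O(d+1)}$, where $N$ is the sum of the input length, the range of the logarithmic returns and the number of accuracy bits. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(d)$. If correlation enters instead through the symmetric square root of the covariance matrix, the problem is NP-hard with one factor, and NP-hard to approximate within a small constant additive error for general covariances. The hardness results hold for every fixed positive short-sales limit.

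## 1 Introduction

A short position loses money when prices rise, and each further percentage increase costs more than the previous one. The squeezes on Volkswagen shares in 2008 and on GameStop shares in 2021 showed how quickly such losses accumulate. A long position behaves in the opposite way: as its price falls, less remains to be lost.

This asymmetry matters for stress testing. If a limited amount of adverse movement is distributed over the logarithmic returns, the most damaging scenario spreads it among the long positions and concentrates it on a few short ones. Finding that scenario is neither a convex nor a concave problem. We ask when it can nevertheless be found, and the portfolio optimized against it, in polynomial time.

**Literature Review.** Budgets of uncertainty are due to Bertsimas and Sim [3]. Kawas and Thiele [13] applied them to logarithmic returns and reduced the long-only problem to linear programming. Their later treatment of parameter ambiguity [14] also excludes short sales.

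The closest work is their report [12], which allows short sales. Its main result, Theorem 2.4, concerns independent assets and integer budgets. It states that the manager shorts either nothing or the maximum allowed, and expresses the optimal wealth through linear programs and a one-dimensional search. For correlated assets, [12] gives three heuristics. All our comments refer to the 2008 report, and we make no claim about later versions.

General robust counterparts, such as those of Ben-Tal, den Hertog and Vial [1], require a convex inner minimization. A portfolio with only short positions leads to robust geometric programming, which Hsiung, Kim and Boyd [11] approximate and Chassein and Goerigk [5] prove co-NP-hard in general. We know of no earlier polynomial-time algorithm that attains the optimum of the model in [12].

Several of our tools come from elsewhere. Ranking methods for separable resource allocation are classical (Zipkin [18]). Bomze and Locatelli [4] minimize separable quadratics of mixed curvature over a simplex, and Dey and Kocuk [8] study other powers, their chord relaxation and Subset Sum hardness. Del Pia, Dey and Weismantel [7] use hyperplane arrangements to handle a fixed number of coupling columns in subset selection. We use the same device for common factors.

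**Contributions.**

- (a) For independent assets, we compute the exact worst case of any portfolio with $O(n^2)$ elementary operations, and optimize over any polytope of portfolios in polynomial time. We give counterexamples to both parts of [12, Theorem 2.4] and bound the error of the relaxation behind it.
- (b) We extend the polynomial-time solution to any fixed number $d$ of common factors. Under the Exponential Time Hypothesis (ETH), the exponent of the running time is optimal up to a constant factor.
- (c) For the symmetric square-root model of [12], we prove NP-hardness with one factor, and hardness of approximation for general covariances. We give an approximation scheme when the square root is diagonal plus fixed rank.

Here, polynomial time means polynomial in the input length, the range of the logarithmic returns and the number of accuracy bits.

**Outline.** Section 2 treats independent assets and Section 3 correlated assets. Section 4 concludes. The proofs are collected in the appendix.

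## 2 The Case of Independent Assets

### 2.1 Problem Setup

We normalize the initial wealth to 1 and use the following notation:

- $n$: the number of assets,
- $x_i$: the amount held in asset $i$, negative for a short sale,
- $k_i>0$: the nominal gross return of asset $i$,
- $A$: the matrix of loadings of the logarithmic returns on the uncertainty drivers,
- $\Gamma\ge0$: the budget of uncertainty, not necessarily an integer,
- $p\ge0$: the limit on the total amount sold short.

The scenarios form the set $Z=\{z:\|z\|_\infty\le1,\ \|z\|_1\le\Gamma\}$. Given a nonempty polytope $X$ of admissible portfolios, the manager solves

$$
V=\max_{x\in X}W(x),\qquad W(x)=\min_{z\in Z}\sum_{i=1}^n x_ik_i\exp\big((Az)_i\big). \tag{1}
$$

The function $W$ is concave, being a minimum of linear functions. The polytope used in [12] is

$$
X_p=\Big\{x:\sum_ix_i=1,\ \sum_i\max(-x_i,0)\le p\Big\}=(1+p)\Delta-p\Delta,
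$$

where $\Delta$ is the unit simplex.

In this section $A=\operatorname{diag}(a)$ with all $a_i>0$. Taking $X=X_p$ and $a_i=c\sigma_i\sqrt T$, for volatility $\sigma_i$, horizon $T$ and range parameter $c$, gives Problem (1) of [12].

For statements about running time, the data $k,A,\Gamma$ are rational, and $X$ is a rational linear image of a polytope given by rational inequalities. Since $V$ is typically irrational, we *solve to accuracy* $\varepsilon\in(0,1)$: we return a rational $x\in X$ with $W(x)\ge V-\varepsilon$, and a rational number within $\varepsilon$ of $V$. We write

$$
\rho=\max_i\sum_j|A_{ij}|,\qquad N=\text{input length}+\lceil\rho\rceil+\lceil\log_2(1/\varepsilon)\rceil .
$$

The range $\rho$ is counted because the integer part of a return can have on the order of $\rho$ digits.

### 2.2 The Exact Approach

Fix a portfolio $x$. Let $L=\{i:x_i>0\}$, $S=\{j:x_j<0\}$ and $w_i=|x_i|k_i$. An adverse scenario has $z_i=-t_i$ on $L$ and $z_j=t_j$ on $S$, with $t\ge0$. It causes the losses

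$$
h_i(t_i)=w_i(1-e^{-a_it_i})\quad(i\in L),\qquad h_j(t_j)=w_j(e^{a_jt_j}-1)\quad(j\in S).
$$

Therefore

$$
W(x)=k\cdot x-\max\Big\{\sum_{i\in L\cup S}h_i(t_i):\ 0\le t_i\le1,\ \sum_it_i\le\Gamma\Big\}. \tag{2}
$$

The losses are concave on $L$ and convex on $S$. Define the *scores* $\ell_i=\ln(w_ia_i)$ for $i\in L$ and $\ell_j=\ln h_j(1)$ for $j\in S$.

**Lemma 2.1 (Worst-Case Scenarios)** *The maximization in (2) has an optimal solution $t$ with the following properties.*

*(i) For some real $s$,*

$$
t_i=\min\{1,\max\{0,(\ell_i-s)/a_i\}\}\qquad\text{for all }i\in L. \tag{3}
$$

*(ii) There is a set $E\subseteq S$ with $|E|\le1$ such that $t_j\in\{0,1\}$ on $S\setminus E$. Within $S\setminus E$, no asset with $t_j=0$ has a higher score than an asset with $t_j=1$.*

The exceptional short position cannot be dropped, even when $\Gamma$ is an integer and $x$ is optimal (Example 2.7). Its deviation can, however, be found in closed form.

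**Theorem 2.2 (Exact Solution)** *Let the assets be independent.*

*(i) For every $x$ and every real $\Gamma\ge0$, the value $W(x)$ and a worst-case scenario can be computed exactly with $O(n^2)$ arithmetic operations, comparisons, exponentials and logarithms.*

*(ii) For every polytope $X$ as above, Problem (1) can be solved to accuracy $\varepsilon$ in time polynomial in $N$.*

Part (i) uses the following algorithm, in which $\Phi(u)$ is the largest loss that a budget $u$ can inflict on the long positions.

**Algorithm 2.3**

1. Sort the numbers $\ell_i$ and $\ell_i-a_i$, $i\in L$. For $s$ strictly between two consecutive ones, let $F$ and $I$ be the sets on which (3) equals 1 and lies in $(0,1)$, respectively. If $I\ne\emptyset$, put
$$
H=\sum_{i\in I}\frac1{a_i},\qquad M=|F|+\sum_{i\in I}\frac{\ell_i}{a_i},\qquad C=\sum_{i\in F}h_i(1)+\sum_{i\in I}w_i .
$$
On the corresponding interval of values $u=M-Hs$, record the piece $\Phi(u)=C-He^{(M-u)/H}$. For $u\ge|L|$, record the constant piece $\Phi(u)=\sum_{i\in L}h_i(1)$.

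2. Let $\widehat\Psi(m)$ be the sum of the $m$ largest $h_j(1)$, $j\in S$, interpolated linearly between integers. Maximize $\Phi(\Gamma-v)+\widehat\Psi(v)$ over $0\le v\le\bar v=\min\{\Gamma,|S|\}$. If the maximizer $\hat v$ found is an integer, return the maximum as the worst-case loss.

3. Otherwise put $m=\lfloor\hat v\rfloor$, and let $T_j$ be the sum of the $m$ largest $h_i(1)$, $i\in S\setminus\{j\}$. Return the maximum of
$$
\Phi(\Gamma-m-f)+T_j+h_j(f),\qquad j\in S,\quad 0\le f\le\min\{1,\bar v-m\}. \tag{4}
$$
For each $j$ and each piece of $\Phi$, test the endpoints of the resulting interval of $f$. Also test the following point, if it is defined and lies in that interval:
$$
f=\frac{H\ln(w_ja_j)+\Gamma-m-M}{1-a_jH}. \tag{5}
$$

The ranking of assets by nominal return proposed in [12] remains valid for the exact problem, in the following form.

**Proposition 2.4 (Optimal Allocation)** *Let the assets be independent and let $x$ be optimal over $X_p$. If $x_i>0>x_j$, then $k_i\ge k_j$. If $x$ has at least $\Gamma$ nonzero entries, then $k_i\ge k_j$ whenever $\operatorname{sign}x_i>\operatorname{sign}x_j$.*

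The derivation in [12] restricts the short positions' share of the budget to integers, which allows each $h_j(t_j)$, $j\in S$, to be replaced by its chord $h_j(1)t_j$. It then dualizes as though that share were continuous. Let $\widehat W$ denote (2) with these chords and no integrality restriction. The next result shows that $\widehat W$ errs by at most $\max_ia_i/8$ units of budget, and that it can be optimized without linear programming. Subscripts indicate the budget.

**Proposition 2.5 (Chord Relaxation)** *Let the assets be independent and put $\bar a=\max_ia_i$. For every $x$,*

$$
W_{\Gamma+\bar a/8}(x)\le\widehat W_\Gamma(x)\le W_\Gamma(x).
$$

*Moreover, the maximum of $\widehat W_\Gamma$ over $X_p$ equals the value of the two-variable convex program*

$$
\begin{aligned}
\min_{\alpha\le\beta}\quad&(1+p)\beta-p\alpha\\
\text{s.t.}\quad&\sum_i\frac{[\ln(k_i/\beta)]^+}{a_i}+\sum_i\frac{[\alpha-k_i]^+}{k_i(e^{a_i}-1)}\le\Gamma,\\
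&\beta\ge\max_ik_ie^{-a_i},\qquad\alpha\le\min_ik_ie^{a_i}.
\end{aligned} \tag{6}
$$

### 2.3 Numerical Examples

Let $V_{\rm KT}$ be the optimal wealth asserted in [12, Theorem 2.4(ii)]. Appendix A.5 shows that $V_{\rm KT}\le V$ always holds, and verifies the following examples by hand. Both have $X=X_1$.

**Example 2.6 (Partial Short Sales)** Let $k=(2,3/4)$, $a=(\ln2,\ln4)$ and $\Gamma=1$. The unique optimal portfolio is $(9/5,-4/5)$, and $V=6/5$. Every portfolio that shorts nothing, or shorts the full allowance, guarantees at most 1. In particular $V_{\rm KT}\le1$, and both parts of [12, Theorem 2.4] fail.

**Example 2.7 (A Fractional Worst Case)** Let $k=(9/2,4,1)$, $a=(\ln2,\ln4,\ln2)$ and $\Gamma=2$. The portfolio $(5/3,1/3,-1)$ is optimal, and $V=3$. Its unique worst case spends $\log_2(3/2)$ units of budget on the short position. An integer split of the budget would overstate its guarantee as $37/12$, while $V_{\rm KT}<2.92$. The formula therefore fails even when shorting the full allowance is optimal.

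## 3 The Case of Correlated Assets

### 3.1 Problem Setup

A covariance matrix $Q$ can be represented by any loading matrix with $AA^\top=c^2TQ$. Since $Z$ is not rotation invariant, different choices give different robust problems. We consider two, both of which contain the independent case.

In the **factor model**, $A=[\,B\ \ \operatorname{diag}(a)\,]$, where $B$ has $d$ columns and $a\ge0$. A scenario is a pair $(y,z)\in Z$ of common and asset-specific deviations, and asset $i$ returns

$$
k_i\exp(B_iy+a_iz_i),
$$

where $B_i$ is row $i$ of $B$. All drivers draw on the same budget, and the entries of $B$ may have any signs. This model represents every covariance matrix that is a nonnegative diagonal matrix plus a positive semidefinite matrix of rank at most $d$.

In the **symmetric model**, $A=c\sqrt T\,Q^{1/2}$ is symmetric and positive definite. With $X=X_p$, this is Problem (10) of [12].

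### 3.2 Algorithms

Our main result extends Theorem 2.2(ii), which is the case $d=0$.

**Theorem 3.1 (Common Factors)** *In the factor model with $d$ factors, Problem (1) can be solved to accuracy $\varepsilon$ in time $N^{O(d+1)}$, for every rational $\Gamma\ge0$ and every polytope $X$ as in Section 2.1.*

A grid search over the factors would need time polynomial in $1/\varepsilon$. We obtain a dependence on $\log(1/\varepsilon)$ because the scores, unlike the returns, are affine in $y$. The scenarios of Lemma 2.1 are then covered by $N^{O(d+1)}$ polytopes of dimension at most $d+2$, on each of which the wealth can be minimized globally.

For the symmetric model, a standard rounding and dynamic programming argument gives a weaker guarantee.

**Proposition 3.2 (Low-Rank Square Roots)** *Let $X=X_p$ and $A=\operatorname{diag}(a)+UP^\top$, with $a$ and the rational $n\times d$ matrices $U,P$ given. Let the integer $R$ bound $p$, $e^\rho$, the $k_i$, and the absolute values of the entries of $U$ and $P$. Then Problem (1) can be solved to accuracy $\varepsilon$ in time $(NR/\varepsilon)^{O(d+1)}$.*

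For instance, $Q^{1/2}$ is diagonal plus rank $d$ when $Q$ is a multiple of the identity plus a positive semidefinite matrix of rank $d$.

### 3.3 Limits of Tractability

Without short sales, the inner problem is convex for every $A$. Any positive allowance changes this. Recall that ETH asserts that 3-SAT cannot be solved in time subexponential in the number of variables.

**Theorem 3.3 (Lower Bounds)** *Fix a rational $p>0$, and consider instances with $X=X_p$, $\rho\le1$ and integer $\Gamma$.*

*(i) Under ETH, the factor model cannot be solved to accuracy $\varepsilon$ in time $\varphi(d)(N/\varepsilon)^{o(d)}$, for any computable function $\varphi$.*

*(ii) Unless P = NP, the symmetric model cannot be solved in time polynomial in $N$, even if $A$ and $Q$ are each a positive diagonal matrix plus a positive semidefinite matrix of rank one.*

*(iii) There is an absolute constant $\varepsilon_0>0$ such that, unless P = NP, the symmetric model with general $Q$ cannot be solved to accuracy $\varepsilon_0\min\{p,1\}$ in polynomial time.*

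Part (i) shows that the exponent in Theorem 3.1 has the right order. By parts (ii) and (iii), Proposition 3.2 can neither be made polynomial in $\log(1/\varepsilon)$ nor extended to an approximation scheme for arbitrary covariances.

Exhibiting one portfolio that is hard to evaluate would not prove the theorem, since the manager might never choose it. The next lemma closes this gap. It combines the classical link between arbitrage and separating hyperplanes with the ellipsoid method [9].

**Lemma 3.4 (From Evaluation to Optimization)** *Fix a rational $p>0$. Let $A,\Gamma,b,\gamma,g$ be rational, with $\rho\le1$, $0<\|b\|_1\le1$ and $0<g\le1$. Put*

$$
F^*=\min_{z\in Z}\sum_ib_ie^{(Az)_i}.
$$

*One can distinguish $F^*\le\gamma$ from $F^*\ge\gamma+g$ in polynomial time, given an oracle that solves Problem (1) over $X_p$ to accuracy $g\min\{p,1\}/72$. All calls use the budget $\Gamma$ and the block-diagonal loading matrix $\operatorname{diag}(a_0,A)$, for some $0<a_0\le1$.*

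## 4 Conclusions

The Log-robust problem with short sales can be solved in polynomial time when the assets are independent or follow the factor model with a fixed number of factors. The solution must allow one short position to deviate fractionally, and the optimal portfolio may use only part of the short-sales allowance. The representation of correlation matters: for one-factor covariances, the factor model is tractable and the symmetric model is NP-hard.

Algorithm 2.3 is elementary and can supply cuts to any cutting-plane method. The algorithm of Theorem 3.1 relies on general decision procedures, and we make no claim about its practical speed.

## References

[1] A. Ben-Tal, D. den Hertog, and J.-P. Vial. Deriving robust counterparts of nonlinear uncertain inequalities. *Mathematical Programming*, 149:265–299, 2015.

[2] P. Berman and M. Karpinski. On some tighter inapproximability results. In *Proceedings of ICALP*, pages 200–209, 1999.

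[3] D. Bertsimas and M. Sim. The price of robustness. *Operations Research*, 52(1):35–53, 2004.

[4] I. Bomze and M. Locatelli. Separable standard quadratic optimization problems. *Optimization Letters*, 6:857–866, 2012.

[5] A. Chassein and M. Goerigk. Robust geometric programming is co-NP hard. Preprint, Technische Universität Kaiserslautern, 2014.

[6] J. Chen, X. Huang, I. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72(8):1346–1367, 2006.

[7] A. Del Pia, S. Dey, and R. Weismantel. Subset selection in sparse matrices. *SIAM Journal on Optimization*, 30(2):1173–1190, 2020.

[8] S. Dey and B. Kocuk. Convexification of a separable function over a polyhedral ground set. arXiv:2510.16595, 2025.

[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

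[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[11] K.-L. Hsiung, S.-J. Kim, and S. Boyd. Tractable approximate robust geometric programming. *Optimization and Engineering*, 9:95–118, 2008.

[12] B. Kawas and A. Thiele. Short sales in Log-robust portfolio management. Report 08T-010, Industrial and Systems Engineering, Lehigh University, 2008.

[13] B. Kawas and A. Thiele. A log-robust optimization approach to portfolio management. *OR Spectrum*, 33:207–233, 2011.

[14] B. Kawas and A. Thiele. Log-robust portfolio management with parameter ambiguity. *Computational Management Science*, 14:229–256, 2017.

[15] C. Knauer, S. König, and D. Werner. Fixed-parameter complexity and approximability of norm maximization. *Discrete & Computational Geometry*, 53:276–295, 2015.

[16] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation*, 13:255–299, 1992.

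[17] R. Zheng, I. Sakos, and A. Varvitsiotis. Recognizing signomial convexity is hard. arXiv:2610.01812, 2026.

[18] P. Zipkin. Simple ranking methods for allocation of one resource. *Management Science*, 26(1):34–43, 1980.

## A Proofs

### A.1 Proof of Lemma 2.1

Take an optimal $t$ and hold its long coordinates fixed. The short coordinates maximize a convex function over a cube cut by one inequality, so we may replace them by a vertex of that polytope. A vertex has at most one noninteger coordinate, which defines $E$. If $t_j=1$, $t_{j'}=0$ and $\ell_{j'}>\ell_j$, exchanging the two coordinates increases the loss. This proves (ii).

Now hold the short coordinates fixed. The constraints are linear, so the Karush–Kuhn–Tucker conditions give $\lambda\ge0$ such that, for $i\in L$,

$$
t_i<1\Rightarrow h_i'(t_i)\le\lambda,\qquad t_i>0\Rightarrow h_i'(t_i)\ge\lambda .
$$

Here $h_i'(t_i)=e^{\ell_i-a_it_i}>0$. If $\lambda>0$, these conditions are (3) with $s=\ln\lambda$. If $\lambda=0$, then $t_i=1$ throughout $L$, and (3) holds for all sufficiently negative $s$. $\square$

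### A.2 Proof of Theorem 2.2

(i) As $s$ decreases, the sum $u$ of the quantities (3) grows continuously from 0 to $|L|$. Each such vector satisfies the optimality conditions for the budget $u$, and these are sufficient by concavity. Between breakpoints we have $u=M-Hs$, and $h_i(t_i)=w_i-e^s/a_i$ for $i\in I$. This justifies Step 1, which produces $O(n)$ pieces.

Let $\Psi(v)$ be the largest loss on the short positions with budget $v$. The worst-case loss is the maximum over $[0,\bar v]$ of

$$
G(v)=\Phi(\Gamma-v)+\Psi(v).
$$

Since $h_j(t)\le h_j(1)t$ for $j\in S$, we have $\Psi\le\widehat\Psi$, with equality at integers. Hence the concave function $\widehat G(v)=\Phi(\Gamma-v)+\widehat\Psi(v)$ dominates $G$ and agrees with it at integers.

The interval $[0,\bar v]$ splits into $O(n)$ subintervals, on each of which $\widehat G'$ is either a positive constant or of the form $h_j(1)-e^{(M-\Gamma+v)/H}$. So $\hat v$ is found among $O(n)$ explicit points. If it is an integer, it also maximizes $G$.

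Otherwise, concavity gives $G(v)\le\widehat G(v)\le\widehat G(m)=G(m)$ for $v\le m$. Likewise $G(v)\le G(m+1)$ for $m+1\le v\le\bar v$. We may therefore take $v=m+f$ with $f$ as in (4).

The short losses are increasing and $|S|\ge m+1$, so the vertex argument of A.1 gives

$$
\Psi(m+f)=\max_{j\in S}\,[T_j+h_j(f)].
$$

On the constant piece of $\Phi$, the function (4) is increasing in $f$. On any other piece, its derivative is

$$
\exp\big(\ln(w_ja_j)+a_jf\big)-\exp\big((M-\Gamma+m+f)/H\big).
$$

This has constant sign if $a_jH=1$, and otherwise vanishes only at (5).

There are thus $O(n^2)$ candidates, each evaluated in $O(1)$ operations after $O(n^2)$ preprocessing. The best candidate specifies the short deviations, and (3) gives the long ones.

(ii) This is the case $d=0$ of Theorem 3.1, proved in A.6. $\square$

### A.3 Proof of Proposition 2.4

Let $K$ be the convex hull of the return vectors $(k_ie^{a_iz_i})_i$, $z\in Z$. By the minimax theorem, there is $r\in K$ such that $(x,r)$ is a saddle point of $x\cdot r$ on $X_p\times K$. Thus $r$ is an average of the returns in scenarios that are worst for $x$. In each such scenario $x_iz_i\le0$ for all $i$. Consequently $r_i\le k_i$ when $x_i>0$, and $r_j\ge k_j$ when $x_j<0$.

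Moving a small part of a long position, or of a short position, to any other asset keeps the portfolio in $X_p$. Since $x$ maximizes $x\cdot r$, every long asset has $r_i=\max_hr_h$ and every short asset has $r_j=\min_hr_h$. This gives $k_i\ge r_i\ge r_j\ge k_j$.

Suppose that $x$ has at least $\Gamma$ nonzero entries and that $x_h=0$. In a scenario with $z_h\ne0$, some asset in the support of $x$ has $|z_i|<1$. Transferring budget to it lowers the wealth strictly. Hence $z_h=0$ in every worst-case scenario, and $k_h=r_h$ lies between the smallest and largest entries of $r$. The second claim follows. $\square$

### A.4 Proof of Proposition 2.5

The chords dominate the short losses, so $\widehat W_\Gamma\le W_\Gamma$. As in A.1, the chord problem has an optimal solution with at most one fractional short coordinate, say $t_j=q$. Replace it by

$$
f=a_j^{-1}\ln(1-q+qe^{a_j})\in[0,1],
$$

so that $h_j(f)=qh_j(1)$. Hoeffding's lemma [10] gives $\ln(1-q+qe^a)\le qa+a^2/8$, and hence $f\le q+\bar a/8$. The exact model therefore produces the same loss with budget $\Gamma+\bar a/8$.

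For the second claim, define the convex functions

$$
\tau_i(r_i)=\max\Big\{\frac{\ln(k_i/r_i)}{a_i},\ \frac{r_i-k_i}{k_i(e^{a_i}-1)}\Big\}.
$$

Then $\widehat W_\Gamma(x)$ is the minimum of $x\cdot r$ over the compact convex set

$$
\widehat K=\Big\{r>0:\ \tau_i(r_i)\le1\ \forall i,\ \sum_i\tau_i(r_i)\le\Gamma\Big\}.
$$

By the minimax theorem,

$$
\max_{x\in X_p}\widehat W_\Gamma(x)=\min_{r\in\widehat K}\big[(1+p)\max_ir_i-p\min_ir_i\big].
$$

On an interval $[\alpha,\beta]$, the function $\tau_i$ is smallest at the point nearest to $k_i$. So $\widehat K$ meets $[\alpha,\beta]^n$ exactly when $(\alpha,\beta)$ is feasible in (6). $\square$

### A.5 Verification of Examples 2.6 and 2.7

By [12, Equations (8)–(9)], $V_{\rm KT}$ is the larger of the long-only optimum and the maximum of

$$
\theta\Big[1+\ln\frac{1+p}\theta\Big]+\sum_{i\in L}\chi_i\ln k_i-\sum_{j\in S}\chi_jk_j-\eta\Gamma-\sum_i\xi_i . \tag{7}
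$$

Here $(L,S)$ is a partition of the assets and all variables are nonnegative. They satisfy $\sum_L\chi_i=\theta$, $\sum_S\chi_j=p$, and

$$
\eta+\xi_i\ge a_i\chi_i\quad(i\in L),\qquad\eta+\xi_j\ge k_j(e^{a_j}-1)\chi_j\quad(j\in S).
$$

At $\theta=0$, the value (7) is nonpositive. For $\theta>0$, put $x_i=(1+p)\chi_i/\theta$ on $L$ and $x_j=-\chi_j$ on $S$. For every $t\in[0,1]^n$ with $\sum_it_i\le\Gamma$, the constraints bound (7) above by

$$
\sum_{i\in L}\chi_i\Big[1+\ln\frac{(1+p)k_ie^{-a_it_i}}\theta\Big]+\sum_{j\in S}x_jk_j\big[1+(e^{a_j}-1)t_j\big].
$$

Since $1+\ln u\le u$, the value (7) is at most $\widehat W(x)$, for a portfolio $x$ that shorts exactly $p$. In particular $V_{\rm KT}\le V$.

*Example 2.6.* Write $x=(1+q,-q)$ with $-2\le q\le1$. The scenarios $(-1,0)$ and $(0,1)$ give

$$
W(x)\le\min\{1+q/4,\ 2-q\}.
$$

For $q\ge0$, a worst case has the form $(f-1,f)$. Its wealth is $(1+q)u-\frac34qu^2$, where $u=2^f\in[1,2]$. This is concave in $u$, so the bound is attained. The bound is largest only at $q=4/5$, and it is at most 1 when $q\le0$ or $q=1$.

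*Example 2.7.* Put $f^*=\log_2(3/2)$. The scenario $(-1,f^*-1,f^*)$ has returns $(9/4,9/4,3/2)$. Hence $V\le2\cdot\frac94-\frac32=3$, and the long-only optimum is at most $9/4$.

For $x=(5/3,1/3,-1)$ we have, on $[0,1]$,

$$
h_1'\ge\tfrac{15}4\ln2,\qquad h_2'\le\tfrac83\ln2,\qquad h_3'\le2\ln2 .
$$

So every worst case has $t=(1,1-f,f)$. With $u=2^f$, its wealth is

$$
\tfrac{15}4+\tfrac13u^2-u=3+\tfrac13\big(u-\tfrac32\big)^2 .
$$

This equals 3 only at $f=f^*$, and it equals $37/12$ at $f=0$ and $f=1$. Finally, $(\alpha,\beta)=(1+f^*,9/4)$ is feasible in (6), so $V_{\rm KT}\le7/2-f^*<2.92$. $\square$

### A.6 Proof of Theorem 3.1

We use two published results.

- Renegar [16, Theorem 1.1]: feasibility of $m$ polynomial inequalities of degree at most $D$ in $v$ real variables, with integer coefficients of at most $\tau$ bits, can be decided in time $\tau^{O(1)}(mD)^{O(v)}$.
- Grötschel, Lovász and Schrijver [9, Theorem 4.3.13]: a convex function given by an approximate evaluation oracle can be weakly minimized in oracle-polynomial time over a convex body with a membership oracle and known inner and outer balls. For tolerance $\varepsilon'$, the output is within $\varepsilon'$ of the body and is $\varepsilon'$-optimal relative to all points at depth at least $\varepsilon'$.

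Steps 1 to 3 evaluate $W(x)$ within $\varepsilon$ for a rational $x$, whose length we include in $N$. Step 4 optimizes over $x$.

*Step 1: rational scores.* Omit from $L$ and $S$ the assets with $a_i=0$, and set $z_i=0$ outside $L\cup S$. Let

$$
C=1+3^{\lceil\rho\rceil}\sum_i|x_i|k_i,\qquad\delta=\varepsilon/(16C).
$$

Compute rationals $\tilde\ell_i$ within $\delta$ of the scores $\ell_i$. Define $\tilde x_i=x_ie^{\tilde\ell_i-\ell_i}$ on $L\cup S$, and $\tilde x_i=x_i$ elsewhere. The vector $\tilde x$ is used only in the analysis, and its scores are exactly the $\tilde\ell_i$.

In every scenario, the wealths of $x$ and $\tilde x$ differ by at most $2\delta C$. A worst-case scenario for $\tilde x$ therefore gives $x$ a wealth of at most $W(x)+\varepsilon/4$.

*Step 2: covering a worst case by polytopes.* Put $\lambda_i(y)=\tilde\ell_i+B_iy$, and consider the following affine functions of $(y,s)\in\mathbb R^{d+1}$:

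- $\lambda_i(y)-s$ and $\lambda_i(y)-s-a_i$, for $i\in L$;
- $\lambda_j(y)-\lambda_{j'}(y)$, for $j,j'\in S$;
- the coordinates of $y$.

A family of $m$ affine functions on $\mathbb R^{d+1}$ realizes at most $(2m+1)^{d+1}$ sign patterns in $\{-,0,+\}^m$. We list the patterns by adding one function at a time and testing each extension by linear programming. This takes time $N^{O(d+1)}$.

Each pattern orders $S$ by decreasing $\lambda_j(y)$, with ties broken by index. For each pattern, each $E\subseteq S$ with $|E|\le1$, and each initial segment $J$ of $S\setminus E$, define $t$ as follows:

- on $L$, use (3) with $\lambda_i(y)$ in place of $\ell_i$;
- put $t_j=1$ on $J$, $t_j=f$ on $E$, and $t_j=0$ on the rest of $S$.

On the closure of the region with this pattern, both $t$ and $\|y\|_1$ are affine in $(y,s,f)$. With $\bar s=\rho+\sum_{i\in L}|\tilde\ell_i|$, impose also

$$
\|y\|_\infty\le1,\qquad|s|\le\bar s,\qquad0\le f\le1,\qquad\|y\|_1+\sum_it_i\le\Gamma .
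$$

We obtain $N^{O(d+1)}$ rational polytopes in $\mathbb R^{d+2}$, each with a rational affine map into $Z$.

One of the images contains a worst-case scenario for $\tilde x$. To see this, take any worst case $(y,z)$. With $y$ fixed, $z$ solves an independent-asset problem with nominal returns $k_ie^{B_iy}$, budget $\Gamma-\|y\|_1$ and scores $\lambda_i(y)$. Replace $z$ by a solution as in Lemma 2.1. Projecting $s$ onto $[-\bar s,\bar s]$ does not change (3), because $|B_iy|+a_i\le\rho$. Reassigning zeros and ones among equal short scores changes neither the loss nor the budget used. The resulting scenario lies in one of our images.

*Step 3: minimization on a polytope.* On each polytope, the exponents $B_iy+a_iz_i$ are affine functions with values in $[-\rho,\rho]$. Replace the exponential by its Taylor polynomial of degree $D\ge6\rho$. The remainder is at most

$$
e^\rho\rho^{D+1}/(D+1)!\le e^\rho2^{-D}.
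$$

Thus some $D=O(\rho+\log(C/\varepsilon)+1)$ approximates the wealth of $x$ within $\varepsilon/4$.

The result is a polynomial in $d+2$ variables. It has at most $(D+1)^{d+2}$ rational coefficients, with a common denominator and numerators of length $N^{O(1)}$. Bisection with Renegar's procedure finds its minimum over the polytope within $\varepsilon/4$, in time $N^{O(d+1)}$. By Steps 1 and 2, the least of these values is within $3\varepsilon/4$ of $W(x)$. We round it to a rational of length $N^{O(1)}$ within $\varepsilon$ of $W(x)$.

*Step 4: the portfolio.* Write $X$ as the image of the given polytope $Y$. By linear programming, we pass to coordinates on the affine hull of $Y$. Unless $Y$ is a single point, we also find inner and outer balls of polynomial encoding length.

In these coordinates, $W$ is concave with Lipschitz constant at most $2^{N^{O(1)}}$. Apply the theorem of [9] to $-W$, and contract its output slightly toward the center of the inner ball to obtain a point of $Y$. Contracting an optimal point in the same way gives a point at depth $\varepsilon'$. Each contraction changes $W$ by at most $2^{N^{O(1)}}\varepsilon'$. Hence some $\varepsilon'$ with $\log(1/\varepsilon')=N^{O(1)}$ yields an $\varepsilon/2$-optimal portfolio, and one more evaluation gives $V$ within $\varepsilon$.

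The number and length of the oracle calls are $N^{O(1)}$, with exponents independent of $d$. The total time is $N^{O(d+1)}$. $\square$

### A.7 Proof of Proposition 3.2

For a positive integer $G$, let $Z_G=Z\cap G^{-1}\mathbb Z^n$. Round the entries of $P$ toward zero to multiples of $1/G$, obtaining $\tilde P$. Rounding $z\in Z$ toward zero gives a point of $Z_G$ and changes each exponent by at most $\rho/G$. Replacing $P$ by $\tilde P$ changes it by at most $ndR/G$.

Let $\tilde r_i(z_i,y)$ be a multiple of $1/G$ within $1/G$ of $k_i\exp(a_iz_i+U_iy)$, computed by a fixed rule. For a suitable $G=(NR/\varepsilon)^{O(1)}$, the function

$$
\widetilde W(x)=\min_{z\in Z_G}\sum_ix_i\,\tilde r_i(z_i,\tilde P^\top z)
$$

is then within $\varepsilon/2$ of $W$ on $X_p$.

The vector $\tilde P^\top z$ and its partial sums range over at most $(2nRG^2+1)^d$ values. Fix its final value $y$. The objective is now separable, so its minimum subject to $\tilde P^\top z=y$ is a shortest path in a layered acyclic graph. A state records the number of assets processed and the partial sums of $\tilde P^\top z$ and $\|z\|_1$.

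Trying every $y$ evaluates $\widetilde W(x)$ exactly, and finds a minimizer, in time $(NR/\varepsilon)^{O(d+1)}$. This is an exact separation oracle for the linear program

$$
\max\{v:\ x\in X_p,\ v\le\widetilde W(x)\}.
$$

Linear programs with such an oracle and constraints of bounded encoding length are solvable in oracle-polynomial time [9, Theorem 6.4.9]. An optimal solution solves Problem (1) to accuracy $\varepsilon$. $\square$

### A.8 Proof of Lemma 3.4

Let $K\subseteq[1/e,e]^n$ be the convex hull of the vectors $(e^{(Az)_i})_i$, $z\in Z$, and put $\varepsilon=g\min\{p,1\}/24$. For rational $q\in[1/4,3]^n$, consider the market with $k_i=1/q_i$ and an additional riskless asset 0 with return 1.

Giving asset 0 its own driver, with loading $a_0=\varepsilon/(6+6p)$, changes $W$ by at most $\varepsilon/3$ on $X_p$. One oracle call therefore solves the market with the riskless asset to accuracy $\varepsilon$. In that market,

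$$
W(x)=1+\min_{r\in K}\sum_{i\ge1}\frac{x_i}{q_i}(r_i-q_i).
$$

The portfolios $\mathbf e_0\pm p(\mathbf e_i-\mathbf e_0)$ belong to $X_p$, where the $\mathbf e_i$ are unit vectors. The minimax theorem therefore gives

$$
V\ge1+\frac p3\min_{r\in K}\|r-q\|_\infty . \tag{8}
$$

Call $r^*\in K$ a *witness* if $b\cdot r^*\le\gamma$. Given any rational $q$, the following routine either certifies $F^*<\gamma+g$ or returns a nonzero vector $h$ with $h\cdot(r^*-q)\ge\varepsilon$ for every witness.

1. If some $q_i\notin[1/4,3]$, return the appropriate one of $\pm\mathbf e_i$.
2. Otherwise, if $b\cdot q>\gamma+g/2$, return $-b$.
3. Otherwise, solve the market. If the reported value is below $1+3\varepsilon$, then (8) gives $r\in K$ with $\|r-q\|_\infty<12\varepsilon/p\le g/2$, and so $F^*<\gamma+g$.
4. In the remaining case, the reported portfolio has $W(x)\ge1+\varepsilon$. Return $h_i=x_i/q_i$, $i\ge1$.

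In all cases $\|h\|_2\le4+8p$. The halfspace $\{r:h\cdot(r-q)\ge0\}$ thus contains the ball of radius $\varepsilon/(4+8p)$ around every witness.

Run the central-cut ellipsoid method [9, Theorem 3.2.1] with these cuts, starting from a ball containing $[0,3]^n$. Its ellipsoids retain every point of the initial ball that satisfies all the cuts. After polynomially many steps, at rational points of polynomial length, their volume falls below that of a ball of radius $\varepsilon/(4+8p)$. Hence either the routine certifies $F^*<\gamma+g$ before then, or no witness exists and $F^*>\gamma$. $\square$

### A.9 Proof of Theorem 3.3

In each part we construct a sum of exponentials whose minimum separates yes-instances from no-instances. We then scale its coefficients to have $\ell_1$-norm at most 1 and apply Lemma 3.4. The additional asset preserves the class of loading matrices considered.

**(i)** Under ETH, one cannot decide in time $\varphi(\kappa)\nu^{o(\kappa)}$ whether a graph on $\{1,\dots,\nu\}$ has a clique of size $\kappa$ [6]. As in [15], we encode vertices by points on a strictly convex curve. Assume $2\le\kappa\le\nu$, and put

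$$
\tau_u=\frac u{2\nu},\qquad m=\binom\kappa2,\qquad\Gamma=\kappa+m,\qquad\theta=\frac1{256\nu^2},\qquad M=\frac{2\Gamma^2}\theta .
$$

Use $d=3\kappa$ factors $\alpha_l,\beta_l,\omega_l$, $1\le l\le\kappa$, and the penalty

$$
\Pi=\sum_l\big[(\beta_l-\alpha_l^2)^2+(\alpha_l+\beta_l+\omega_l-1)^2\big].
$$

For each tuple $j=(l,l',u,v)$ with $l<l'$ and $u$ adjacent to $v$, introduce a specific driver $z_j$ and the affine function

$$
\lambda_j=\tfrac18\big[(2\tau_u\alpha_l-\beta_l-\tau_u^2)+(2\tau_v\alpha_{l'}-\beta_{l'}-\tau_v^2)\big].
$$

Define

$$
F=M\Pi-\sum_je^{\lambda_j}\,\frac{e^{z_j/2}-1}{e^{1/2}-1}. \tag{9}
$$

Suppose that $u_1,\dots,u_\kappa$ is a clique. Take $\alpha_l=\tau_{u_l}$, $\beta_l=\alpha_l^2$ and $\omega_l=1-\alpha_l-\beta_l$. Put $z_j=1$ on the $m$ corresponding tuples and $z_j=0$ elsewhere. This scenario is feasible and has $F=-m$.

Now suppose that there is no such clique. Take any scenario and put $\pi=\sqrt\Pi$. The factors use at least $\kappa(1-\pi)$ of the budget, so $\sum_j|z_j|\le m+\kappa\pi$. Let

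$$
\lambda_j^0=-\tfrac18\big[(\alpha_l-\tau_u)^2+(\alpha_{l'}-\tau_v)^2\big].
$$

Then $\lambda_j\le\lambda_j^0+\pi/4$ and $\lambda_j\le1/2$, which gives $e^{\lambda_j}\le e^{\lambda_j^0}+\pi$.

Call $j$ *close* if both $|\alpha_l-\tau_u|$ and $|\alpha_{l'}-\tau_v|$ are below $1/(4\nu)$. Each $\alpha_l$ is this near to at most one $\tau_u$, so each pair $l<l'$ has at most one close tuple. If every pair had one, there would be a clique. Hence at most $m-1$ tuples are close, and the others satisfy $e^{\lambda_j^0}\le e^{-2\theta}\le1-\theta$.

The fraction in (9) is at most $|z_j|$, so the sum in (9) is at most

$$
(1-\theta)(m+\kappa\pi)+\theta(m-1)+\Gamma\pi\le m-\theta+2\Gamma\pi .
$$

Therefore $F\ge-m+\theta+M\pi^2-2\Gamma\pi\ge-m+\theta/2$.

It remains to express $F$ through asset returns. Each tuple contributes two assets, with specific loadings $1/2$ and 0, and with factor loadings of $\ell_1$-norm at most $1/2$.

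In $\Pi$, replace each variable $\zeta$ by $(e^{\delta\zeta}-1)/\delta$, where $0<\delta\le1/4$. This substitution is also used in [17]. It moves each variable by at most $\delta$ and changes $\Pi$ by $O(\kappa\delta)$. Expanding gives $O(\kappa)$ assets with no specific loading and with factor loadings of $\ell_1$-norm at most $4\delta\le1$.

Choose $\delta=\nu^{-O(1)}$ and round the coefficients to rationals, so that $F$ changes by at most $\theta/8$ in total. A gap of $\theta/4$ remains, and the coefficients have $\ell_1$-norm $\nu^{O(1)}$. Lemma 3.4 now applies with $N$ and $1/\varepsilon$ bounded by $\nu^{O(1)}$, where the exponents do not depend on $\kappa$. An algorithm as in (i) would thus contradict ETH.

**(ii)** We reduce from the following NP-hard variant of Subset Sum: given integers $s_1,\dots,s_\nu$, not all zero, and $1\le m\le\nu$, do some $m$ of them sum to zero? Put

$$
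\Lambda=\sum_j|s_j|,\qquad\delta=\frac1{24\Lambda},\qquad M=2^{13}\Lambda^2,\qquad\Gamma=m+2,
$$

$$
v=(\delta s_1,\dots,\delta s_\nu,1,-1),\qquad A=\tfrac12I+\tfrac18vv^\top .
$$

Then $\rho<1$, and both $A$ and $A^2$ have the required form. Denote the last two drivers by $z_+$ and $z_-$. With $y=v\cdot z/8$ and $G=e^{1/2}-1$, define

$$
F=M\big(e^{z_+/2+y}+e^{z_-/2-y}\big)-\sum_{j=1}^\nu e^{z_j/2+\delta s_jy},\qquad F_0=2Me^{-1/2}-\nu-mG .
$$

For a yes-instance, take $z_\pm=-1$ and let $(z_j)_j$ be the indicator of a solution. Then $F=F_0$. We show that $F\ge F_0+\delta^2$ on $Z$ for a no-instance.

*The long terms.* Put

$$
u=2+z_++z_-,\qquad y'=y+\frac{z_+-z_-}4=\frac\delta8\sum_js_jz_j+\frac38(z_+-z_-).
$$

Note that $u\ge|z_+-z_-|$. The long terms equal $2Me^{-1/2}e^{u/4}\cosh y'$, which is at least

$$
2Me^{-1/2}+Mu/4+My'^2/2 .
$$

*The short terms.* Put

$$
\Sigma=\sum_j|z_j|,\qquad D=\sum_j\operatorname{dist}(z_j,\{0,1\}),\qquad\eta=2D+|m-\Sigma| .
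$$

The budget gives $\Sigma\le m+u$. Rounding to $\{0,1\}$ and then correcting the number of ones shows that $(z_j)_j$ is within $\ell_1$-distance $\eta$ of the indicator of an $m$-element set. For a no-instance, therefore,

$$
\Big|\sum_js_jz_j\Big|\ge1-\Lambda\eta . \tag{10}
$$

For $|\zeta|\le1$ we have

$$
G|\zeta|-(e^{\zeta/2}-1)\ge\operatorname{dist}(\zeta,\{0,1\})/16 .
$$

This is immediate for $\zeta\le0$. On $[0,1]$, the left side vanishes at both ends and has second derivative at most $-1/4$, so it is at least $\zeta(1-\zeta)/8$. Summing over $j$ and using $m-\Sigma\ge|m-\Sigma|-2u$ gives

$$
\nu+mG-\sum_je^{z_j/2}\ge G(m-\Sigma)+D/16\ge\eta/32-2u .
$$

Restoring the terms $\delta s_jy$ in the exponents changes the sum by at most $e\delta\Lambda|y|\le|y'|/8+u/32$.

*The gap.* Combining these bounds with $My'^2/4-|y'|/8\ge-1/(64M)\ge-\delta^2$, we obtain

$$
F-F_0\ge u+\eta/32+My'^2/4-\delta^2 .
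$$

If $u\ge\delta/12$, the first term is at least $2\delta^2$. If $\eta\ge1/(2\Lambda)$, the second is. Otherwise (10) gives $|y'|\ge\delta/16-\delta/32=\delta/32$, and the third is. Hence $F\ge F_0+\delta^2$.

Choose a rational threshold in $[F_0,F_0+\delta^2/2]$ and divide by $2M+\nu$. The remaining gap has polynomial encoding length, so Lemma 3.4 proves (ii).

**(iii)** For graphs of maximum degree three, there are constants $\mu_1<\mu_2$ such that it is NP-hard to distinguish whether the largest cut contains at most a fraction $\mu_1$, or at least a fraction $\mu_2$, of the edges [2]. Given such a graph with $m$ edges, let $C$ have the two rows $\pm(\mathbf e_u-\mathbf e_v)$ for each edge $uv$. Put

$$
A=\frac12I+\frac1{16}\begin{pmatrix}0&C\\C^\top&0\end{pmatrix}.
$$

The absolute values of the off-diagonal entries in each row sum to at most $3/8$. So $A$ is positive definite and $\rho<1$.

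Let $\Gamma$ be the order of $A$, so that $Z$ is the full cube. Put $b_i=-1/(2m)$ for the $2m$ edge assets and $b_i=0$ for the vertex assets. At a minimum, all edge drivers equal 1, and so

$$
F^*=-\frac{e^{1/2}}m\max_{\|z\|_\infty\le1}\sum_{uv}\cosh\frac{z_u-z_v}{16}.
$$

By convexity, the maximum is attained with all vertex drivers equal to $\pm1$. If $\mu$ is the largest fraction of edges in a cut, then

$$
F^*=-e^{1/2}\big[1+(\cosh\tfrac18-1)\mu\big].
$$

The two cases are thus separated by an absolute constant, and we can choose fixed rationals $\gamma$ and $g>0$ for Lemma 3.4. This proves (iii) with $\varepsilon_0=g/72$. $\square$
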